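# Minimax rates for penalized deep neural networks with general loss functions under $\theta_\infty$-weak dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the learning of a bounded stationary process whose $\theta_\infty$-coefficients are bounded. No mixing condition is assumed, and the law of the inputs is arbitrary. For a deep neural network estimator penalized for sparsity and for roughness, we prove an oracle inequality that holds for every Lipschitz loss. When the target function is $s$-Hölder on $[0,1]^d$ and the excess risk is quadratic, the estimator adapts to $s$ and attains, up to a logarithmic factor, the rate $n^{-\alpha}$ with
$$\alpha=\min\Big\{\frac{2s}{2s+d},\ \frac{2s+1}{2s+3},\ \frac23\Big\}.$$
A matching lower bound for the squared loss shows that this exponent is minimax for all $s$ and $d$. With no condition on the excess risk, the exponent obtained is $\min\{s/(s+d),1/2\}$. Both improve on the exponent, always below $1/3$, stated by Kengne and Wade under the same dependence condition. We also show that the sparsity penalty alone does not give uniform consistency.

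*Keywords:* deep neural networks, weak dependence, oracle inequality, minimax rate, optimal transport.

## 1 Introduction

Sparse deep neural networks (DNNs) attain minimax rates, up to logarithmic factors, from independent and identically distributed (i.i.d.) data [14, 18] and from several kinds of mixing data [1, 10, 13]. Many time series are not mixing. For bounded series, a standard substitute is Rio's condition that the $\theta_\infty$-coefficients are bounded [5, 17]. This paper determines how fast one can learn under that condition.

Let $Z_t=(X_t,Y_t)$, $t\in\mathbb Z$, be a stationary process in $\mathcal Z=\mathcal X\times\mathcal Y$, where $\mathcal X=[0,1]^d$ and $\mathcal Y\subset\mathbb R$ is compact. We observe $Z_1,\dots,Z_n$. For a loss $\ell:\mathbb R\times\mathcal Y\to[0,\infty)$ and a predictor $h$, put
$$R(h)=\mathbb E\,\ell(h(X_0),Y_0),\qquad \widehat R_n(h)=\frac1n\sum_{t=1}^n\ell(h(X_t),Y_t),\qquad \mathcal E(h)=R(h)-R(h^*).$$
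Here $h^*$ minimizes $R$ over the measurable functions. We assume that it exists and that $\|h^*\|_\infty\le F$.

Kengne and Wade [9] study the sparse-penalized DNN (SPDNN) estimator
$$\widehat h_{n,SP}\in\operatorname*{argmin}_{h\in\mathcal H_\sigma(L_n,N_n,B_n,F)}\big[\widehat R_n(h)+\lambda_n\|\theta(h)\|_{\mathrm{clip},\tau_n}\big],\tag{1.1}$$
whose notation is recalled in Section 3. For bounded $\theta_\infty$-coefficients, their Theorem 5.2 states an oracle inequality, and their Corollary 5.3 derives a polynomial rate for an $s$-Hölder target. Their constraints on the tuning parameters keep the exponent below $s/(3s+d)$.

Under the same condition, Alquier and Wintenberger [3] and Alquier, Li and Wintenberger [2] obtain remainders of order $\sqrt{\text{complexity}/n}$ for Lipschitz predictors. For faster rates, [2] assumes $\phi$-mixing. Kengne [8] obtains every exponent below $s/(2s+d)$ under $\psi$-weak dependence with coefficients $O(r^{-\gamma})$, $\gamma>3$. Wintenberger [24] proves fast rates for ordinary least squares under other coupling conditions. Kloeckner [12] bounds the empirical process over smooth functions, without localization, for exponentially contracting Markov chains. The recent framework of Kengne and Wade [11] gives fast rates whenever the data satisfy a Bernstein inequality. For $\mathcal C$-mixing coefficients of order $k^{-\varrho}$, it requires $\varrho>2$ and replaces $n$ by $n^{(\varrho-2)/(\varrho+1)}$.

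None of these results identifies the minimax rate under Rio's condition. We do so by adding a roughness term to the penalty in (1.1). Our contributions are as follows.

(i) **A localized generalization bound** (Theorem 4.1). It holds for every Lipschitz loss and every law of the inputs. The main idea is that the past can displace the future only by a bounded total transport cost, and that all cells of a fine partition of $\mathcal X$ must share this cost.

(ii) **An oracle inequality** (Theorem 5.1). It places no restriction on the architecture or on $\lambda_n,\tau_n$.

(iii) **The minimax rate** (Corollary 5.2 and Theorem 6.1). For a quadratic excess risk, the estimator attains the exponent
$$\alpha(s,d)=\min\Big\{\frac{2s}{2s+d},\ \frac{2s+1}{2s+3},\ \frac23\Big\},\tag{1.2}$$
which cannot be improved for the squared loss. If $d\ge2$, this is the i.i.d. exponent for $s\le d$, and it is $2/3$ for $s\geq d$. If $d=1$, there are three regimes, with transitions at $s=1/2$ and $s=3/2$. For an arbitrary Lipschitz loss, as in [9], we obtain the exponent $\min\{s/(s+d),1/2\}$.

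(iv) **The need to modify (1.1)** (Proposition 6.2). The worst-case excess risk of $\widehat h_{n,SP}$ over processes with a given bound on the coefficients does not tend to zero.

We do not optimize the logarithmic factors, claim optimality outside the quadratic case, or study the computation of the estimator.

Section 2 gives the assumptions, and Section 3 defines the estimator. Sections 4 and 5 contain the generalization bound and the oracle inequality. Section 6 treats regression, including the lower bounds. All proofs are in Section 7.

## 2 Notations and assumptions

We write $|x|$ for the maximum norm on $\mathbb R^d$ and $|z-z'|=|x-x'|+|y-y'|$ on $\mathcal Z$. The laws of $Z_0$ and $X_0$ are $P$ and $\mu$, and $\|\cdot\|_2$ is the norm of $L^2(\mu)$. We set $\mathcal F_t=\sigma(Z_j,\ j\le t)$ and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Throughout, $n\ge3$.

**Definition 2.1** ([5, 17]). For $k\ge1$, let
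$$\theta_{\infty,k}(1)=\sup_{f}\ \sup_{0<j_1<\dots<j_k}\big\|\mathbb E_0f(Z_{j_1},\dots,Z_{j_k})-\mathbb Ef(Z_{j_1},\dots,Z_{j_k})\big\|_\infty ,$$
where $f:\mathcal Z^k\to\mathbb R$ ranges over the functions that are 1-Lipschitz for the distance $\sum_{j}|z_j-z_j'|$.

We use the following assumptions. In the last two, $h$ ranges over the measurable functions with $\|h\|_\infty\le F$.

**(A1)** The loss $\ell$ is $\mathcal K_\ell$-Lipschitz on $\mathbb R\times\mathcal Y$.

**(A2)** The process is stationary and ergodic, and $\theta_{\infty,k}(1)\le\Theta$ for all $k$.

**(A3)** For a given $\beta\in[0,1/2]$, we have $\|h-h^*\|_2\le\mathcal K_0\,\mathcal E(h)^\beta$.

**(A4)** We have $\mathcal E(h)\le\mathcal K_0\|h-h^*\|_\infty^2$.

The first two are the assumptions on the loss and on the process in [9, Theorem 5.2]. A loss that is Lipschitz only on $[-F,F]\times\mathcal Y$, such as the squared loss, is covered by clipping its first argument. Assumption (A3) always holds with $\beta=0$ and $\mathcal K_0=2F$, with the convention $0^0=1$. We call the excess risk *quadratic* when (A3) holds with $\beta=1/2$ and (A4) holds.

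For $s>0$ and $l=\lceil s\rceil-1$, the Hölder ball $\mathcal C^{s,\mathcal K}$ consists of the functions on $\mathcal X$ whose partial derivatives of order at most $l$ are bounded by $\mathcal K$, and whose derivatives of order $l$ are $(s-l)$-Hölder with constant $\mathcal K$.

The constants $C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $d,\mathcal K_\ell,\Theta,F,\mathcal K_0$. In statements about Hölder targets, they may also depend on $s$ and $\mathcal K$.

## 3 Deep neural networks

Let $\sigma$ be a continuous activation function, acting coordinatewise. A network of depth $L$ is a map $A_{L+1}\circ\sigma\circ A_L\circ\dots\circ\sigma\circ A_1$ from $\mathbb R^d$ to $\mathbb R$, where the $A_j$ are affine. The vector $\theta(h)$ lists its weights and biases.

The class $\mathcal H_\sigma(L,N,B,F)$ contains the networks of depth at most $L$ and hidden widths at most $N$ such that $\|\theta(h)\|_\infty\le B$ and $|h|\le F$ on $\mathcal X$. The clipped $L_1$ norm [25] is $\|\theta\|_{\mathrm{clip},\tau}=\sum_j\min(|\theta_j|/\tau,1)$.

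We now define the roughness of a predictor. Fix $\beta\in[0,1/2]$. For $1\le V\le n$, put
$$\Delta_V=(V/n)^{1/(2-\beta)},\qquad \varepsilon_V=\Delta_V^\beta .$$
These quantities satisfy
$$V/n\le\Delta_V\le\varepsilon_V\le1,\qquad \Delta_V^2=V\varepsilon_V/n.\tag{3.1}$$
For $0<\delta\le 1$ and $r\geq0$, set
$$u_{V,\delta}(r)=\begin{cases}V\delta^{d-1}r,&d\ge2,\\[2pt] V\delta^{1/2}r+(V\varepsilon_Vr)^{1/2},&d=1.\end{cases}$$

**Definition 3.1.** The set $\mathcal S_V$ consists of the functions $h:\mathcal X\to\mathbb R$ with the following two properties.

- We have $\|h\|_\infty+\mathrm{Lip}(h)\le V$.
- For every axis-parallel cube $Q\subset\mathcal X$ of side $\delta$, there is a polynomial $p$ of degree at most $d$ in each variable such that
$$|(h-p)(x)-(h-p)(x')|\le u_{V,\delta}(|x-x'|),\qquad x,x'\in Q.$$

The *roughness* $V(h)$ of a network $h$ is the least $V\in\{1,2,4,\dots\}\cap[1,n]$ such that $h$ is within uniform distance $1/n$ of $\mathcal S_V$. If there is no such $V$, we set $V(h)=\infty$.

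The sets $\mathcal S_V$ are convex, symmetric and increasing in $V$. For $d\ge2$, Taylor's formula shows that $\mathcal S_V$ contains every function whose derivatives of order at most $d$ are bounded by $V/C$. The tolerance $1/n$ allows for nonsmooth activations such as the ReLU.

Write $\mathcal H_n=\mathcal H_\sigma(L_n,N_n,B_n,F)$. Our estimator is any measurable choice of
$$\widehat h_n\in\operatorname*{argmin}_{h\in\mathcal H_n}\big[\widehat R_n(h)+J_n(h)\big],\qquad J_n(h)=\lambda_n\|\theta(h)\|_{\mathrm{clip},\tau_n}+(\log n)^9\Big(\frac{V(h)}n\Big)^{\frac1{2-\beta}}.\tag{3.2}$$
The criterion is lower semicontinuous on a compact set of parameters and finite at the zero network, so the minimum is attained. Roughness penalties are classical for independent data; see [23].

## 4 Generalization bound under $\theta_\infty$-weak dependence

The following bound becomes smaller as the two predictors approach each other in $L^2(\mu)$.

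**Theorem 4.1.** *Assume (A1) and (A2). Let $\beta\in[0,1/2]$, $V\in[1,n]$ and $h^\circ\in\mathcal S_V$, and let $k\ge1$ be an integer. With probability at least $1-2^{-k}$, every $h\in\mathcal S_V$ satisfies*
$$\big|(R-\widehat R_n)(h)-(R-\widehat R_n)(h^\circ)\big|\le Ck(\log n)^3\Big(\Delta_V+\Delta_V^{1-\beta}\|h-h^\circ\|_2\Big).$$

## 5 Oracle inequality for the excess risk

**Theorem 5.1.** *Assume (A1)–(A3). There is $n_0$, depending only on $d,\mathcal K_\ell,\Theta,F,\mathcal K_0$, such that for all $n\ge n_0$, all $L_n,N_n,B_n\geq1$, all $\lambda_n\ge0$ and all $\tau_n>0$,*
$$\mathbb E\,\mathcal E(\widehat h_n)\le2\inf_{h\in\mathcal H_n}\big[\mathcal E(h)+J_n(h)\big]+\frac{2\mathcal K_\ell F}{n}.$$

For a Hölder target, this gives the following rates.

**Corollary 5.2.** *Assume (A1), (A2) and $h^*\in\mathcal C^{s,\mathcal K}$. Let $\sigma$ be the ReLU, and let*
$$F\ge\mathcal K+1,\qquad L_n\ge C_0\log n,\qquad N_n,B_n\ge C_0n,\qquad 0\le\lambda_n\le(\log n)^8/n,\qquad\tau_n>0,$$
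*where $C_0$ is a sufficiently large constant. Then the following bounds hold.*

*(i) The estimator (3.2) with $\beta=0$ satisfies*
$$\mathbb E\,\mathcal E(\widehat h_n)\lesssim(\log n)^9\,n^{-\min\{s/(s+d),\,1/2\}}.$$

*(ii) If the excess risk is quadratic, the estimator (3.2) with $\beta=1/2$ satisfies*
$$\mathbb E\,\mathcal E(\widehat h_n)\lesssim(\log n)^9\,n^{-\alpha(s,d)}.$$

The penalty does not involve $s$, $\Theta$ or $\mu$.

## 6 Application to nonparametric regression

### 6.1 Minimax optimality

Take $\mathcal Y=[-1,1]$ and the squared loss. Then $h^*(x)=\mathbb E[Y_0\mid X_0=x]$ and $\mathcal E(h)=\|h-h^*\|_2^2$, so the excess risk is quadratic. Let $\mathcal P(s,\mathcal K,\Theta)$ be the set of processes that satisfy (A2) and whose regression function has a version in $\mathcal C^{s,\mathcal K}$.

**Theorem 6.1.** *For all $s,\mathcal K,\Theta>0$, all $d\ge1$ and all large $n$,*
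$$n^{-\alpha(s,d)}\lesssim\inf_{\widetilde h}\ \sup_{\mathcal P(s,\mathcal K,\Theta)}\mathbb E\|\widetilde h-h^*\|_2^2\lesssim(\log n)^9\,n^{-\alpha(s,d)},$$
*where the infimum is over all estimators.*

The next result shows that the roughness term cannot be dropped.

**Proposition 6.2.** *Let $\sigma$ be the ReLU and let $\Theta>0$. Suppose that $F\ge1$, $L_n\ge2\log_2n$, $N_n,B_n\ge2$ and $\lambda_n\log n\to0$. For every large $n$, there is a process satisfying (A2), with $h^*=0$, for which the estimator (1.1) has $\mathbb E\,\mathcal E(\widehat h_{n,SP})\ge1/16$.*

**Remark 6.3.** These parameters are allowed in [9, Theorem 5.2]. That inequality therefore cannot hold with constants and a threshold on $n$ that depend on the process only through $\Theta$. Its proof applies Rio's inequality to $z\mapsto\ell(h(x),y)$ without accounting for the Lipschitz constant of $h$. No result of [9] is used below.

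### 6.2 Examples

Let $Z_t=H(\xi_t,\xi_{t-1},\dots)$, where the $\xi_t$ are i.i.d. in a set of diameter $D$. Suppose that
$$|H(v)-H(v')|\le\sum_{j\ge0}a_j|v_j-v_j'|,\qquad \sum_j ja_j<\infty.$$
Replacing $(\xi_t)_{t\le0}$ by an independent copy shows that (A2) holds with $\Theta=D\sum_jja_j$; see also [2, 3]. The innovations may be discrete.

The influence of the past at lag $k$ may then be of order $k^{-\varrho}$ for any $\varrho>1$. For all these processes, Corollary 5.2(ii) gives the i.i.d. exponent $2s/(2s+d)$ when $d\ge2$ and $s\le d$.

The excess risk is also quadratic for the logistic loss with log-odds bounded by $F$. The same holds for the quantile losses when the conditional density of $Y_0$ is bounded above and away from zero on $[-F,F]$.

## 7 Proofs of the main results

In Sections 7.1 and 7.2, $V$ is fixed and we write $\varepsilon,\Delta,u_\delta$ for $\varepsilon_V,\Delta_V,u_{V,\delta}$. By concavity,
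$$(r/\delta)\,u_\delta(\delta)\le u_\delta(r),\qquad 0\le r\le\delta.\tag{7.1}$$
We put $S_m(f)=\sum_{t=1}^m(f(Z_t)-Pf)$.

### 7.1 Two lemmas

Fix $\delta\in(0,1]$. Let $(x_i)_{i\in I}$ be points of $\mathcal X$ such that any ball of radius $\delta$ contains $x_i$ for $O(1)$ indices $i$. Put
$$U_i=\{x:|x-x_i|\le\delta\},\qquad w_i=\int\big(1+|x-x_i|/\delta\big)^{-d}\,d\mu(x).$$
Then
$$|I|\lesssim\delta^{-d},\qquad\mu(U_i)\lesssim w_i,\qquad\sum_iw_i\lesssim\log(2/\delta).\tag{7.2}$$
The last bound follows by grouping the $x_i$ into dyadic shells around $x$.

A *local system at scale $\delta$* consists of such points, together with functions $e_i:\mathcal X\to[0,\infty)$ and finite sets $\mathcal G_i$ of functions on $\mathcal Z$, subject to two conditions.

**(L1)** The function $e_i$ vanishes outside $U_i$, and
$$\|e_i\|_2^2\lesssim\varepsilon^2w_i,\qquad\|e_i\|_\infty\lesssim u_\delta(\delta),\qquad|e_i(x)-e_i(x')|\lesssim u_\delta(|x-x'|\wedge\delta).$$

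**(L2)** We have $|\mathcal G_i|\le n^C$. Each $f\in\mathcal G_i$ satisfies $\mathrm{Lip}(f)\lesssim V$ and $|f(x,y)|\le e_i(x)$.

The first lemma is the main step. The interpretation of dependence coefficients through Kantorovich duality is classical; see [5, 6].

**Lemma 7.1.** *Under (A2), every local system satisfies, for all $k\ge1$,*
$$\sum_i\frac1{w_i}\mathbb E\max_{f\in\mathcal G_i}|S_1(f)|^2\lesssim V\varepsilon,\qquad\sum_i\frac1{w_i}\mathbb E\max_{f\in\mathcal G_i}|\mathbb E_0S_k(f)|^2\lesssim kV\varepsilon.$$

*Proof.* By (7.2) and (L1), the first sum is at most
$$4\sum_i\|e_i\|_2^2/w_i\lesssim\delta^{-d}\min\{\varepsilon^2,u_\delta(\delta)^2\}.$$
For $d\ge2$, the minimum is at most $\varepsilon V\delta^d$. For $d=1$, it is $\lesssim\varepsilon V\delta^{3/2}+V\varepsilon\delta$. This proves the first bound.

For the second, let $\nu=\sum_{t=1}^k\mathbb P(Z_t\in\cdot\mid\mathcal F_0)$. This random measure has mass $k$ and mean $kP$. Apply (A2) to $\sum_tf(z_t)$, for $f$ in a countable dense set of 1-Lipschitz functions on the compact set $\mathcal Z$. Almost surely, $|\nu f-kPf|\le\Theta$ for all 1-Lipschitz $f$ simultaneously.

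Fix such an outcome. By the Kantorovich–Rubinstein theorem, there is a measure $\pi(dz,dz')$ with marginals $\nu$ and $kP$ such that
$$\int|z-z'|\,d\pi\le\Theta.$$
Write $r=|x-x'|$, and define
$$A_i=\max_{f\in\mathcal G_i}|\nu f-kPf|,\qquad c_i=\int_{\{x\in U_i\text{ or }x'\in U_i\}}|z-z'|\,d\pi.$$
The sets $U_i$ have bounded overlap, so $\sum_ic_i\lesssim1$.

We bound $A_i$ in two ways. First, (L2) gives $A_i\lesssim Vc_i$. Second, $A_i\le\nu e_i+k\mu e_i$. Put $\rho=\varepsilon/(V\delta^d)$ and split $\nu e_i=\int e_i(x)\,d\pi$ according to whether $r\le\rho$. By (L1),
$$A_i\lesssim k\mu e_i+D_i+D_i',$$
where
$$D_i=\int_{\{x\in U_i,\ r\le\rho\}}u_\delta(r\wedge\delta)\,d\pi,\qquad D_i'=\int_{\{r>\rho\}}e_i(x)\,d\pi.$$
The two bounds together give $A_i\lesssim\min(Vc_i,k\mu e_i)+D_i+D_i'$. Since $\mu e_i\le\|e_i\|_2\,\mu(U_i)^{1/2}\lesssim\varepsilon w_i$, we obtain
$$A_i^2\lesssim kV\varepsilon\,c_iw_i+D_i^2+D_i'^2.\tag{7.3}$$

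To bound $D_i$, we use the inequality
$$\frac{u_\delta(r\wedge\delta)^2(1+r/\delta)^d}{r}\lesssim V^2\delta^dr+V\varepsilon,\qquad0<r\le1.\tag{7.4}$$
Indeed, for $d\ge2$, the left side is $\lesssim V^2\delta^{2d-2}r$ when $r\le\delta$, and $\lesssim V^2\delta^dr^{d-1}$ when $r>\delta$. For $d=1$, it is $\lesssim V^2\delta(r\wedge\delta)+V\varepsilon$.

When $r\le\rho$, the right side of (7.4) is at most $2V\varepsilon$. Moreover, $1+|x'-x_i|/\delta\le2(1+r/\delta)$ when $x\in U_i$. The Cauchy–Schwarz inequality therefore gives
$$D_i^2\le\int_{\{x\in U_i,\ r\le\rho\}}u_\delta(r\wedge\delta)^2(1+r/\delta)^d\,d\pi\ \int_{\{x\in U_i\}}(1+r/\delta)^{-d}\,d\pi\lesssim V\varepsilon c_i\cdot kw_i.$$
It also gives $D_i'^2\le\pi(r>\rho)\,\nu(e_i^2)\le(\Theta/\rho)\,\nu(e_i^2)$. Substituting in (7.3) and summing,
$$\sum_i\frac{A_i^2}{w_i}\lesssim kV\varepsilon+\frac1\rho\sum_i\frac{\nu(e_i^2)}{w_i}.$$
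This almost sure inequality does not involve $\pi$, so no measurable choice of $\pi$ is needed. The expectation of the last term is $\lesssim k\delta^{-d}\varepsilon^2/\rho=kV\varepsilon$. ∎

The second lemma uses a dyadic martingale decomposition of Maxwell–Woodroofe type, as in Peligrad and Utev [15] and, for Banach spaces, Cuny [4].

**Lemma 7.2.** *Under (A2), every local system satisfies, for all $m\le n$,*
$$\sum_i\frac1{w_i}\mathbb E\max_{f\in\mathcal G_i}|S_m(f)|^2\lesssim(\log n)^3\,nV\varepsilon.$$

*Proof.* Let $\kappa=2\vee\log\max_i|\mathcal G_i|\lesssim\log n$. On $\mathbb R^{\mathcal G_i}$, the $\kappa$-norm satisfies $|v|_\infty\le|v|_\kappa\le \mathrm e\,|v|_\infty$. Equip $\bigoplus_i\mathbb R^{\mathcal G_i}$ with the norm given by $\|v\|_w^2=\sum_i|v_i|_\kappa^2/w_i$.

Martingale differences $M_a$ in a space with the $\kappa$-norm, $\kappa\ge2$, satisfy $\mathbb E|\sum_aM_a|_\kappa^2\le(\kappa-1)\sum_a\mathbb E|M_a|_\kappa^2$; see [16]. Summing over $i$, the same inequality holds for $\|\cdot\|_w$.

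Let $G_t=(f(Z_t)-Pf)_{i\in I,\,f\in\mathcal G_i}$. Put $t_j=2^j\lfloor(t-1)/2^j\rfloor$ and $j_0=\lceil\log_2n\rceil$. For $1\le t\le n$,
$$G_t=(G_t-\mathbb E_{t-1}G_t)+\sum_{j=0}^{j_0-1}\big(\mathbb E_{t_j}G_t-\mathbb E_{t_{j+1}}G_t\big)+\mathbb E_0G_t.$$
Sum this identity over $t\le m$. The term of index $j$ becomes
$$\sum_{a}\big(\mathbb E_{a+2^j}T_a-\mathbb E_aT_a\big),\qquad T_a=\sum_{a+2^j<t\le(a+2^{j+1})\wedge m}G_t,$$
where $a$ runs over the nonnegative multiples of $2^{j+1}$.

This is a sum of at most $n/2^j$ nonzero martingale differences. By stationarity, Jensen's inequality and Lemma 7.1, each has mean squared norm $\lesssim2^jV\varepsilon$. Their sum therefore has mean squared norm $\lesssim\kappa nV\varepsilon$.

Lemma 7.1 gives the same bound for the martingale $\sum_t(G_t-\mathbb E_{t-1}G_t)$ and for $\sum_t\mathbb E_0G_t$. Minkowski's inequality over these $j_0+2$ terms completes the proof. ∎

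### 7.2 Proof of Theorem 4.1

We use the following form of Auerbach's lemma.

**(B)** A bounded subset of a finite-dimensional space contains a basis of its span in which all its elements have coordinates in $[-2,2]$.

To see this, choose a basis in the subset whose determinant is, in absolute value, at least half the supremum, and apply Cramer's rule.

Let $E$ be the linear span of $\mathcal S_V$, and let $\|\cdot\|_{\mathcal S}$ be the Minkowski functional of $\mathcal S_V$. This is a norm on $E$, and $\|g\|_\infty+\mathrm{Lip}(g)\le V\|g\|_{\mathcal S}$.

**Step 1: local projections.** Let $\delta_j=2^{-j}$ for $0\le j\le j^*=\lceil3\log_2n\rceil$. A *node* $q$ of level $j$ is a point $x_q\in\mathcal X\cap(\delta_j/2)\mathbb Z^d$, labelled with its level. The hat functions
$$\varphi_q(x)=\prod_{l=1}^d\big(1-2|x^l-x_q^l|/\delta_j\big)_+$$
of a given level sum to 1 on $\mathcal X$. Choose a cube $Q_q\subset\mathcal X$ of side $\delta_j$ that contains the support of $\varphi_q$ in $\mathcal X$. The cubes of a given level have bounded overlap. Define
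$$w_q=\int\big(1+|x-x_q|/\delta_j\big)^{-d}d\mu(x),\qquad\|g\|_{(q)}=\|g\|_{\mathcal S}+\frac{\|g\mathbf 1_{Q_q}\|_2}{\varepsilon\sqrt{w_q}}.$$
Since $\mu(Q_q)\lesssim w_q$ and $V/\varepsilon\le n$, we have $\|g\|_{(q)}\lesssim n\|g\|_{\mathcal S}$.

Let $T_qg$ be the vector of values of $g$ on the regular tensor grid of $(d+1)^d$ points in $Q_q$. Apply (B) to the image under $T_q$ of the unit ball of $\|\cdot\|_{(q)}$. This gives functions $g_{q,l}$ in that ball whose images form a basis of $T_qE$. If $T_qg=\sum_la_lT_qg_{q,l}$, put $\Pi_qg=\sum_la_lg_{q,l}$. Then $\Pi_q$ is linear, has rank at most $(d+1)^d$, and satisfies
$$T_q\Pi_qg=T_qg,\qquad|a_l|\le2\|g\|_{(q)},\qquad\|\Pi_qg\|_{(q)}\lesssim\|g\|_{(q)}.\tag{7.5}$$

We claim that $\bar g=g-\Pi_qg$ satisfies, for $x,x'\in Q_q$,
$$|\bar g(x)-\bar g(x')|\lesssim\|g\|_{(q)}\,u_{\delta_j}(|x-x'|),\qquad|\bar g(x)|\lesssim\|g\|_{(q)}\big(u_{\delta_j}(\delta_j)\wedge V\delta_j\big).\tag{7.6}$$
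Indeed, $\|\bar g\|_{\mathcal S}\lesssim\|g\|_{(q)}$. By Definition 3.1, there is a polynomial $p$ such that $\bar g-p$ has modulus of continuity $\lesssim\|g\|_{(q)}u_{\delta_j}$ on $Q_q$.

Let $\mathcal I$ denote Lagrange interpolation on the grid. Since $\mathcal I\bar g=0$ and $\mathcal Ip=p$, we have
$$\bar g=(\bar g-p)-\mathcal I(\bar g-p).$$
The operator $\mathcal I$ preserves constants. By scaling, the Lipschitz constant of $\mathcal I(\bar g-p)$ on $Q_q$ is at most $C/\delta_j$ times the oscillation of $\bar g-p$. The first bound in (7.6) now follows from (7.1). The second follows from the first and from the Lipschitz bound on $\bar g$, because $\bar g$ vanishes at a point of $Q_q$.

We add a single node of level $-1$, with $\delta_{-1}=1$, $\varphi_q=1$, $Q_q=\mathcal X$, $w_q=1$ and $\Pi_q=0$. Since $u_1(r)\ge Vr$, the bounds (7.6) hold for this node too, as does the last bound in (7.5).

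**Step 2: chaining.** Let $h\in\mathcal S_V$ and $g=h-h^\circ$, so that $\|g\|_{\mathcal S}\le2$. Put
$$\ell_q(z)=\ell\big(h^\circ(x)+\Pi_qg(x),y\big),\qquad F_j=\sum_{q\text{ of level }j}\varphi_q\ell_q.$$
Then $F_{-1}(z)=\ell(h^\circ(x),y)$, and (7.6) gives
$$|F_{j^*}(z)-\ell(h(x),y)|\lesssim nV\delta_{j^*}\le1/n.\tag{7.7}$$

Fix $j\ge0$ and write $\delta=\delta_j$. Let $I_j$ be the set of pairs $i=(q,q')$ of nodes of levels $j$ and $j-1$ such that $\varphi_i=\varphi_q\varphi_{q'}$ is not identically zero. Each node occurs in $O(1)$ pairs. Set $x_i=x_q$, so that $w_i=w_q\asymp w_{q'}$. Define
$$t_i=1+\|g\|_{(q)}+\|g\|_{(q')},\qquad f_{i,g}=\frac{\varphi_i(\ell_q-\ell_{q'})}{t_i},\qquad v_{i,g}=\frac{\varphi_i(\Pi_qg-\Pi_{q'}g)}{t_i}.$$
We have $1\le t_i\lesssim n$. The partition of unity, (7.2) and the bounded overlap of the cubes give
$$F_j-F_{j-1}=\sum_{i\in I_j}t_if_{i,g},\qquad\sum_{i\in I_j}w_it_i^2\lesssim\log n+\frac{\|g\|_2^2}{\varepsilon^2}.\tag{7.8}$$

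We now construct a local system. The function $\varphi_i$ is $O(1/\delta)$-Lipschitz, takes values in $[0,1]$, and vanishes outside $D=Q_q\cap Q_{q'}\subset U_i$. For any function $b$ on $\mathcal Z$ and any $z,z'$ with $x\in D$,
$$|\varphi_i(x)b(z)-\varphi_i(x')b(z')|\lesssim\Big(\frac{|x-x'|}{\delta}\wedge1\Big)|b(z)|+\mathbf 1_D(x')\,|b(z)-b(z')|.\tag{7.9}$$
Write $\Pi_qg-\Pi_{q'}g=(g-\Pi_{q'}g)-(g-\Pi_qg)$. By (7.1), (7.6) and (7.9),
$$\|v_{i,g}\|_\infty\lesssim u_\delta(\delta),\qquad|v_{i,g}(x)-v_{i,g}(x')|\lesssim u_\delta(|x-x'|\wedge\delta).$$
By (7.5), we also have $\|v_{i,g}\|_2^2\lesssim\varepsilon^2w_i$.

As $h$ varies, the functions $v_{i,g}$ form a bounded subset of a space of dimension at most $2(d+1)^d$. Let $(v_l)$ be the basis given by (B), and put
$$e_i=2\mathcal K_\ell\sum_l|v_l|.$$
This function does not depend on $h$. It satisfies (L1), and $|f_{i,g}|\le\mathcal K_\ell|v_{i,g}|\le e_i$ for every $h\in\mathcal S_V$.

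The function $b=(\ell_q-\ell_{q'})/t_i$ is $O(V)$-Lipschitz by (7.5), and it is $O(V\delta)$ on $D\times\mathcal Y$ by (7.6). Hence (7.9) gives $\mathrm{Lip}(f_{i,g})\lesssim V$.

Finally, $f_{i,g}$ is determined by $t_i$ and the coefficients of $\Pi_qg$ and $\Pi_{q'}g$. These are $O(1)$ numbers of size $O(n)$, and $f_{i,g}$ is an $O(n^2)$-Lipschitz function of them in the uniform norm. The family of all the $f_{i,g}$ therefore contains an $n^{-2}$-net $\mathcal G_i$ with $|\mathcal G_i|\le n^C$. Thus $(x_i,e_i,\mathcal G_i)_{i\in I_j}$ is a local system at scale $\delta_j$.

**Step 3: the mean of the supremum.** For $0\le a\le b\le n$, set
$$f_h(z)=\frac{\ell(h(x),y)-\ell(h^\circ(x),y)}{1+\|h-h^\circ\|_2/\varepsilon},\qquad\Phi_{a,b}=\sup_{h\in\mathcal S_V}\Big|\sum_{a<t\le b}\big(f_h(Z_t)-Pf_h\big)\Big|.$$
This supremum is measurable because $\mathcal S_V$ is separable in the uniform norm.

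In (7.8), replace each $f_{i,g}$ by a nearest element of $\mathcal G_i$. At each point only $O(1)$ terms are nonzero, so the uniform error is $O(1/n)$ per level. By (7.7), (7.8) and the Cauchy–Schwarz inequality, for $m\le n$,
$$\Phi_{0,m}\lesssim\log n+\sqrt{\log n}\,\sum_{j=0}^{j^*}\Big(\sum_{i\in I_j}\frac1{w_i}\max_{f\in\mathcal G_i}|S_m(f)|^2\Big)^{1/2}.$$
Lemma 7.2 and (3.1) give
$$\mathbb E\Phi_{0,m}\lesssim(\log n)^3\sqrt{nV\varepsilon}=(\log n)^3\,n\Delta.$$

**Step 4: the tail.** We follow the stopping-time proof of the John–Nirenberg inequality; see [7]. Each $f_h$ has uniform norm and Lipschitz constant $O(V)$. So $\Phi_{a,n}$ is an $O(V)$-Lipschitz function of $(Z_{a+1},\dots,Z_n)$ in the sense of Definition 2.1. By (A2), Step 3 and $V\le n\Delta$, there is $M=C(\log n)^3n\Delta$ such that
$$\mathbb E_a\Phi_{a,n}\le M,\qquad\Phi_{a,a+1}\le M$$
almost surely, for all $a<n$. The first bound also holds at stopping times $a\le n$.

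Put $\zeta_0=0$. Let $\zeta_{k+1}$ be the first $b\in(\zeta_k,n]$ with $\Phi_{\zeta_k,b}>4M$, or $\infty$ if there is none. Since $\Phi_{a,b}\le\Phi_{a,n}+\Phi_{b,n}$, on $\{\zeta_k\le n\}$ we have
$$4M\,\mathbb P(\zeta_{k+1}\le n\mid\mathcal F_{\zeta_k})\le2M.$$
Hence $\mathbb P(\zeta_k\le n)\le2^{-k}$. On $\{\zeta_k=\infty\}$, the triangle inequality gives $\Phi_{0,n}\le5kM$. Dividing by $n$ and using $\varepsilon=\Delta^\beta$ proves the theorem. ∎

### 7.3 Proof of Theorem 5.1

Fix $h\in\mathcal H_n$ with $V(h)<\infty$, and choose $h^\circ\in\mathcal S_{V(h)}$ with $\|h-h^\circ\|_\infty\le2/n$. Apply Theorem 4.1 with $k=\lceil2\log_2n\rceil$ to every dyadic $V\in[V(h),n]$. All these bounds hold on an event of probability at least $1-1/n$.

On this event, take $V=V(h)\vee V(\widehat h_n)$ and approximate $\widehat h_n$ within $2/n$ by an element of $\mathcal S_V$. Put $W=\mathcal E(\widehat h_n)+\mathcal E(h)$. By (A3), $\|\widehat h_n-h\|_2\le2\mathcal K_0W^\beta$. Since $1/n\le\Delta_V\le1$,
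$$D:=(R-\widehat R_n)(\widehat h_n)-(R-\widehat R_n)(h)\le C(\log n)^4\big(\Delta_V+\Delta_V^{1-\beta}W^\beta\big).$$
Young's inequality and $\beta\le1/2$ give
$$D\le W/3+C(\log n)^8\Delta_V.$$
By the choice of $V$, we have $(\log n)^9\Delta_V\le J_n(\widehat h_n)+J_n(h)$. Write $G=\mathcal E+J_n$. For $n\ge n_0$, it follows that $D\le(G(\widehat h_n)+G(h))/3$.

The definition of $\widehat h_n$ gives $G(\widehat h_n)\le G(h)+D$. Therefore $G(\widehat h_n)\le2G(h)$ on the event. Outside it, $\mathcal E(\widehat h_n)\le2\mathcal K_\ell F$. Taking expectations and then the infimum over $h$ proves the theorem. ∎

### 7.4 Proof of Corollary 5.2

Hölder classes are nested up to constants, and the exponents are constant for large $s$. We may therefore assume $s\le d$, except in part (ii) with $d=1$, where we may assume $s\le3/2$.

**Step 1: a smooth approximation and its network.** Let $\mathsf M$ be the tensor-product cardinal B-spline of degree $d+2$, which is of class $C^{d+1}$. We use two known facts.

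- There is a finite linear combination $\Psi$ of integer translates of $\mathsf M$ such that $\sum_{k\in\mathbb Z^d}p(k)\Psi(x-k)=p(x)$ for every polynomial $p$ of degree at most $d+2$ [19].
- For $0<\eta<1/2$, there is a ReLU network of depth $O(\log(1/\eta))$, width $O(1)$ and parameters $O(1)$ that approximates $\mathsf M$ within $\eta$ uniformly on $\mathbb R^d$ [21, Lemma 1].

Extend $h^*$ to $\mathbb R^d$ with Hölder norm $O(1)$. For $n^{-1/d}\le b\le1$, put
$$h_b(x)=\sum_kh^*(bk)\,\Psi(x/b-k).$$
Let $p_x$ be the Taylor polynomial of $h^*$ at $x$, of degree $l=\lceil s\rceil-1$. Then
$$h_b-p_x=\sum_k(h^*-p_x)(bk)\,\Psi(\cdot/b-k).$$
Near $x$, this sum has $O(1)$ nonzero terms, with coefficients $O(b^s)$. Hence $|\partial^\gamma(h_b-p_x)(x)|\lesssim b^{s-|\gamma|}$ for every multi-index of order $|\gamma|\le d+1$. It follows that
$$\|h_b-h^*\|_\infty\lesssim b^s,\qquad\|\partial^\gamma h_b\|_\infty\lesssim1+b^{s-|\gamma|},\qquad h_b\in\mathcal C^{s,C}.\tag{7.10}$$
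For the last assertion, compare the derivatives of order $l$ with those of $h^*$ when $|x-x'|\ge b$, and use the derivatives of order $l+1$ otherwise.

On $\mathcal X$, the function $h_b$ is a linear combination, with bounded coefficients, of $O(b^{-d})$ functions $\mathsf M(\cdot/b-k)$. Approximate each within $n^{-3}$ and place the networks in parallel. For large $n$, this gives a network $\widetilde h_b$ with $\|\widetilde h_b-h_b\|_\infty\le1/n$. It has depth $O(\log n)$, width $O(b^{-d})$, parameters of size $O(1/b)$, and $O(b^{-d}\log n)$ nonzero parameters.

Each choice of $b$ below tends to zero, so $\widetilde h_b\in\mathcal H_n$ for large $n$. If $h_b\in\mathcal S_V$ with $1\le V\le n/2$, then $V(\widetilde h_b)\le2V$. Theorem 5.1 then gives
$$\mathbb E\,\mathcal E(\widehat h_n)\lesssim\mathcal E(\widetilde h_b)+(\log n)^9\big(b^{-d}/n+\Delta_V\big).\tag{7.11}$$
Bounded values of $n$ are covered by the inequality $\mathcal E(\widehat h_n)\le2\mathcal K_\ell F$.

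**Step 2: part (i).** Take $b=n^{-1/(s+d)}$ and $V=Cb^{s-d}$, with $C$ large. For $d\ge2$, (7.10) and Taylor's formula give $h_b\in\mathcal S_V$. For $d=1$, we have $\varepsilon_V=1$ and, with $r=|x-x'|$,
$$|h_b(x)-h_b(x')|\lesssim\min(1,b^{s-1}r)\le(b^{s-1}r)^{1/2}.$$
So $h_b\in\mathcal S_V$ in this case too. By (A1), $\mathcal E(\widetilde h_b)\lesssim b^s$. Also $b^{-d}/n=b^s$ and $\Delta_V\asymp b^s$. The result follows from (7.11).

**Step 3: part (ii) for $d\ge2$.** Take $b=n^{-1/(2s+d)}$ and $V=Cb^{s-d}$. Again $h_b\in\mathcal S_V$. By (A4), $\mathcal E(\widetilde h_b)\lesssim b^{2s}$. Also $b^{-d}/n=b^{2s}$ and $\Delta_V=(V/n)^{2/3}\asymp b^{2s}$. Thus (7.11) gives the exponent $2s/(2s+d)$, which equals $\alpha(s,d)$ in this range.

**Step 4: part (ii) for $d=1$.** Put $\epsilon=n^{-\alpha(s,1)/2}$ and $H=n\epsilon^2$. The three terms in (1.2) give, respectively,
$$\epsilon H^s\ge1,\qquad\epsilon H^{(2s+1)/4}\ge1,\qquad\epsilon H\ge1.\tag{7.12}$$
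Take $b=1/H$ and $V=C_1\epsilon H$, with $C_1\geq1$ large. By (7.10) and (7.12), $\|h_b\|_\infty+\mathrm{Lip}(h_b)\lesssim\epsilon H$. Since $\varepsilon_V=(V/n)^{1/3}\ge\epsilon$,
$$u_{V,\delta}(r)\ge\sqrt{C_1}\,\big(\epsilon H\delta^{1/2}r+\epsilon(Hr)^{1/2}\big).\tag{7.13}$$

Suppose first that $s<1/2$. The increments of $h_b$ over a distance $r$ are
$$\lesssim\min(r^s,\epsilon Hr)\le\epsilon(Hr)^{1/2}.$$
The last inequality is immediate for $r\le1/H$. For $r>1/H$, it follows from $r^s\le H^{-s}(Hr)^{1/2}$ and (7.12).

Suppose now that $1/2\le s\le3/2$. On an interval of length $\delta$, subtract from $h_b$ its Taylor polynomial of degree $l\le1$. The increments of the remainder are $\lesssim\delta^s(r/\delta)^{s\wedge1}$. The bracket in (7.13) is at least the geometric mean of its two terms with weights $s-1/2$ and $3/2-s$. For $r\le\delta$, this mean is
$$\epsilon H^{(2s+1)/4}\,\delta^s(r/\delta)^{(2s+1)/4}\ge\delta^s(r/\delta)^{s\wedge1},$$
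by (7.12) and the inequality $(2s+1)/4\le s\wedge1$.

In both cases, $h_b\in\mathcal S_V$ when $C_1$ is large enough. Finally, $\mathcal E(\widetilde h_b)\lesssim\epsilon^2$, $H/n=\epsilon^2$ and $\Delta_V\asymp\epsilon^2$. The result follows from (7.11). ∎

### 7.5 Proof of Theorem 6.1

The upper bound is Corollary 5.2(ii).

For the lower bounds, we use Assouad's lemma [22, Theorem 2.12] in the following form. Suppose that the laws of the sample are indexed by $\omega\in\{-1,1\}^K$, and that changing one coordinate gives a Kullback–Leibler divergence of at most $1/2$. Then, for any estimator of $\omega$, there is an $\omega$ under which the expected number of wrong coordinates is at least $K/4$.

We also use that the divergence between the laws on $\{-1,1\}$ with means $a$ and $-a$ is at most $4a^2$ for $0\le a\le1/2$. Below, $c>0$ is a small constant.

**Step 1: the exponent $2s/(2s+d)$.** This is the classical i.i.d. bound [20]. Let $m=\lceil n^{1/(2s+d)}\rceil$ and $a=cm^{-s}$. Take i.i.d. observations, with $X_t$ uniform on a regular grid of $K=m^d$ points. At the $k$-th point, let $Y_t\in\{-1,1\}$ have mean $a\omega_k$.

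Disjoint smooth bumps extend these means to a function in $\mathcal C^{s,\mathcal K}$. Neighbouring laws have divergence at most $4na^2/K\le4c^2$. Each wrong sign costs at least $a^2/K$, so the minimax risk is at least $a^2/4$.

**Step 2: a hidden Markov model.** Let $K\ge1$ be an integer, $0<r\le1/(4K)$ and $0\le a\le1/2$. Suppose that $\eta=r/(K\Theta)\le1$. For $1\le k\le K$, put
$$x_k=\big((k-\tfrac12)/K,0,\dots,0\big),\qquad x_k'=x_k+(r,0,\dots,0).$$

Let $(I_t,Y_t)$ be i.i.d. and uniform on $\{1,\dots,K\}\times\{-1,1\}$. Independently, let $(W_t)$ be a stationary Markov chain on the same set. At each step it keeps its value with probability $1-\eta$. Otherwise it is redrawn from the law
$$\mathsf p_\omega(k,y)=\frac{1+a\omega_ky}{2K}.$$
Define
$$X_t=\begin{cases}x'_{I_t},&\text{if }(I_t,Y_t)=W_t,\\ x_{I_t},&\text{otherwise.}\end{cases}$$
The process $(X_t,Y_t)$ is a function of a stationary finite Markov chain with positive transition probabilities. It is therefore stationary and ergodic.

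To check (A2), construct $(Z_t^*)_{t\ge1}$ by replacing $W_0$ with an independent copy and keeping all the randomness after time 0. This sequence has the law of $(Z_t)_{t\ge1}$ and is independent of $\mathcal F_0$. The two sequences can differ only before the first redraw, and only when $(I_t,Y_t)$ equals one of the two hidden states. They then differ by at most $r$. Hence
$$\sum_{t\ge1}\mathbb E_0|Z_t-Z_t^*|\le\sum_{t\ge1}(1-\eta)^t\,\frac rK\le\frac r{K\eta}=\Theta,$$
which proves (A2).

A direct computation gives
$$\mu(\{x_k'\})=\frac1{2K^2},\qquad h^*(x_k')=a\omega_k,\qquad h^*(x_k)=-\frac{a\omega_k}{2K-1}.$$
Let $A$ be the affine function with $A(0)=-a/(2K-1)$ and $A(r)=a$. Let $\chi$ be a fixed smooth function supported in $(-1/2,1/2)$ and equal to 1 on $[-1/4,1/4]$. Then
$$x\mapsto\sum_k\omega_k\,\chi\big(K(x^1-x_k^1)\big)\,A(x^1-x_k^1)$$
is a version of $h^*$, with Hölder norm $\lesssim aK^{s-1}/r$. With $a=crK^{1-s}$, the process thus belongs to $\mathcal P(s,\mathcal K,\Theta)$.

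**Step 3: the other two exponents.** The sample is a function of the pairs $(I_t,Y_t)$, the redraw times and the successive draws from $\mathsf p_\omega$. Only the law of these draws depends on $\omega$, and their expected number is at most $1+n\eta$. Neighbouring laws therefore have divergence at most
$$\frac{4a^2}K(1+n\eta)\le4c^2\Big(1+\frac{nr^3}{\Theta K^{2s}}\Big).$$
If $nr^3\le K^{2s}$, this is at most $1/2$ for small $c$.

A wrong sign of $\widetilde h(x_k')$ costs at least $a^2/(2K^2)$. Assouad's lemma thus bounds the minimax risk below by
$$\frac{a^2}{8K}=\frac{c^2}8\,r^2K^{1-2s}.$$
We make two choices of the parameters.

- Taking $K=\lceil n^{1/(2s+3)}\rceil$ and $r=1/(4K)$ gives the order $n^{-(2s+1)/(2s+3)}$.
- Taking $K=1$ and $r=n^{-1/3}/4$ gives the order $n^{-2/3}$.

Both satisfy $nr^3\le K^{2s}$, and both have $\eta\le1$ for large $n$. Together with Step 1, this proves the lower bound. ∎

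### 7.6 Proof of Proposition 6.2

Use the process of Section 7.5 with $K=1$, $a=0$ and $r=2^{-k}$, where $k=\lceil\log_2(2n/\Theta)\rceil$. It satisfies (A2) and has $h^*=0$. The law $\mu$ is uniform on $\{x_1,x_1'\}$.

Since $\eta\le1/(2n)$, with probability at least $1/2$ the hidden state keeps a single value $(1,S)$ at times $1,\dots,n$. On this event, $Y_t=S$ when $X_t=x_1'$, and $Y_t=-S$ when $X_t=x_1$. The function
$$h(x)=S\Big(2^{k+1}\big[(x^1-\tfrac12)_+-(x^1-\tfrac12-r)_+\big]-1\Big)$$
then has zero empirical risk and is bounded by 1.

By repeated doubling, $h$ is a ReLU network of depth $k+1$ and width 2. It has $k+7$ nonzero parameters, all of size at most 2. For large $n$, it belongs to the class in (1.1), so
$$\widehat R_n(\widehat h_{n,SP})\le\lambda_n(k+7)\le1/4.$$
Since $|Y_t|=1$, it follows that $|\widehat h_{n,SP}|\ge1/2$ at one of the two atoms of $\mu$. Hence $\mathcal E(\widehat h_{n,SP})\ge1/8$ on an event of probability at least $1/2$. ∎
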